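\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rad}{Rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Minimum-norm Solutions for Neural Networks Generalize\\ at Nearly Minimal Size, without Eigenvalue Conditions}
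\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E, Ma and Wu proved that minimum-norm interpolants of $n$ samples generalize once the width of a two-layer network, or the depth of a residual network, is of order at least $n^2\ln n/\lambda_n^2$. Here $\lambda_n$ is a kernel eigenvalue that can be arbitrarily small. We remove this eigenvalue. For residual networks and every input distribution in dimension $d$, depth and additional state dimension $O(n\ln(nd))$ give generalization error $\tilde O(1/n)$. Both the number of neurons and the rate are optimal up to logarithms. With only three additional state coordinates, polynomial depth suffices. For well-spread inputs, width or depth $q\ge\tilde O(1+n/d)$ already gives error $\tilde O(1/\min(q,n))$.
\end{abstract}

\section{Introduction}

Suppose that we observe $y_i=f^*(x_i)$, $i=1,\dots,n$, where the inputs $x_i$ are drawn independently from a distribution $P$ on the cube $[-1,1]^d$. Given a model $f(\cdot;\theta)$ and a norm on its parameters, we estimate $f^*$ by solving
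\begin{equation}\label{eq:min}
\text{minimize }\|\theta\|\quad\text{subject to}\quad f(x_i;\theta)=y_i,\quad i=1,\dots,n.
\end{equation}
We call $\hat\theta_n$ a \emph{minimum-norm solution} if it is feasible and its norm is at most twice the infimum. This includes all exact minimizers. Its quality is measured by
\[
R(\theta)=\tfrac12\,\EE_{x\sim P}\big(f(x;\theta)-f^*(x)\big)^2 .
\]
Our question is how large the model must be for $R(\hat\theta_n)$ to be small. We treat two models. In both, $\sigma(t)=\max(0,t)$ and $\tilde x=(x^T,1)^T$.

\paragraph*{The two-layer neural network model.}
A network of width $m$ and its path norm are
\[
f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j\cdot\tilde x),\qquad \|\theta\|_\cP=\sum_{j=1}^m|a_j|\,\|w_j\|_1 .
\]

\paragraph*{Residual neural networks.}
An $(L,D,m)$ residual network has depth $L$, state dimension $D\ge d+1$ and $Lm$ neurons. It computes
\[
z_0=V\tilde x,\qquad z_l=z_{l-1}+U_l\sigma(W_lz_{l-1}),\qquad f(x;\theta)=\alpha\cdot z_L,
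\]
where $U_l\in\RR^{D\times m}$, $W_l\in\RR^{m\times D}$, and $V$ pads $\tilde x$ with zeros. Its weighted path norm \cite{EMWang} is
\[
\|\theta\|_\cC=|\alpha|^T(I+3|U_L||W_L|)\cdots(I+3|U_1||W_1|)\,|V|\one .
\]
The customary factors $1/m$ and $1/L$ have been absorbed into $a_j$ and $U_l$. Padding with zero weights embeds a network in any larger architecture without changing its norm.

\medskip
E, Ma and Wu \cite{EMW} proved the Monte Carlo rate $R(\hat\theta_n)=\tilde O(n^{-1/2})$ for both models. Among other conditions they require
\begin{equation}\label{eq:old}
m\gtrsim\frac{n^2\ln n}{\lambda_n^2},\qquad\text{respectively}\qquad L\gtrsim\frac{n^2\ln n}{\lambda_n^2}.
\end{equation}
Here $\lambda_n$ is the least eigenvalue of $G=(\EE_w\,\sigma(w\cdot\tilde x_i)\sigma(w\cdot\tilde x_j))_{i,j}$, with $w$ uniform on the $\ell_1$ unit sphere. One always has $\lambda_n\le 2/(d+2)$ and $\lambda_n\le\min_{i\ne j}\|x_i-x_j\|_\infty^2$. So \eqref{eq:old} asks for at least order $n^2d^2$ neurons, and no size depending only on $n$ and $d$ satisfies it for all $P$.

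Some improvements follow from known tools, and we do not claim them. Once the norm of $\hat\theta_n$ is bounded, Theorem~\ref{thm:sst} below gives the rate $\tilde O(1/n)$. For two-layer networks, Carath\'eodory's theorem lowers the width to $n+1$; see \cite{Bach}. For the random feature model, also treated in \cite{EMW}, the matrix Chernoff inequality lowers the number of features to order $n\ln n$ divided by the least kernel eigenvalue. We do not pursue that model.

Further results on shallow minimum-norm interpolants are in \cite{PPW,LSZ}. Below width $n$, Montanari and Zhong \cite{MZ} analyze the linearized network when $md\ge n\,\mathrm{polylog}(md)$. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} fit arbitrary labels with about $n/d$ neurons, either exactly with large weights or approximately with nearly optimal weights. Problem \eqref{eq:min} needs exactness and small weights together. For deep networks, the representer theorems of \cite{PN,Jacot,Shenouda} bound the size of each layer at a given depth. They do not bound the depth, which is infinite for the targets considered here.

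We prove the following results.
\begin{itemize}
\item Our main result is a Carath\'eodory theorem for residual networks. On \emph{any} $n$ points, a function in the flow-induced space agrees exactly with a residual network that has $O(n\ln(nd))$ neurons and comparable norm. Hence minimum-norm solutions of this size have error $\tilde O(1/n)$ for every $P$. For the narrow architecture of \cite{EMW}, polynomial depth suffices, again for every $P$ (Theorem~\ref{thm:res}).
\item For well-spread inputs, width or depth $q\ge\tilde O(1+n/d)$ gives error $\tilde O(1/\min(q,n))$. The condition on the inputs is deterministic and allows anisotropy (Theorems~\ref{thm:two} and~\ref{thm:res2}).
\item The sizes $\tilde O(n)$ and $\tilde O(n/d)$ and the rate $\tilde O(1/n)$ are optimal up to logarithms. So is the rate $\tilde O(1/m)$ for two-layer networks (Theorem~\ref{thm:lower}).
\end{itemize}

We pass from norm bounds to error bounds through the following notion.

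\begin{definition}[Rademacher complexity]
For a class $\cF$ of functions on the cube and independent uniform signs $\xi_i$, let
\[
\rad_n(\cF)=\sup_{x_1,\dots,x_n}\frac1n\,\EE\sup_{f\in\cF}\Big|\sum_{i=1}^n\xi_if(x_i)\Big|.
\]
\end{definition}

\begin{theorem}[Theorem 1 of \cite{SST}, for the square loss]\label{thm:sst}
Let $f^*$ and all $f\in\cF$ be bounded by $Q$. With probability at least $1-\delta$, every $f\in\cF$ that interpolates the data satisfies
$R(f)\lesssim\rad_n(\cF)^2\ln^3n+Q^2\ln(1/\delta)/n$.
\end{theorem}

In either model, networks of norm at most $Q$ are bounded by $Q$. They satisfy $\rad_n\lesssim Q\sqrt{\ln(2d)/n}$ whatever their size \cite{EMW2,EMWang}. Thus, for fixed $Q\ge\sup|f^*|$, with probability at least $1-\delta$ every interpolating network of norm at most $Q$ has
\begin{equation}\label{eq:gen}
R(\theta)\lesssim\frac{\Lambda Q^2}{n},\qquad \Lambda:=\ln^3n\,\ln(2d)+\ln(1/\delta).
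\end{equation}

\paragraph*{Notation.}
Throughout, $n\ge3$ and $\delta\in(0,1)$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. In informal statements the target is fixed, and $\tilde O$ hides logarithms. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the all-ones vector. Absolute values of vectors and matrices, and inequalities between vectors, are entrywise. The symbol $\preceq$ denotes the positive semidefinite order. For a function $g$ we write $g(X)=(g(x_1),\dots,g(x_n))^T$.

\section{The two-layer neural network model}

\begin{definition}[Barron space \cite{EMW2,EMW3}]
The norm $\|f\|_\cB$ is the infimum of $\EE|a(w)|$ over all representations $f(x)=\EE_{w\sim\pi}[a(w)\sigma(w\cdot\tilde x)]$ on the cube, where $\pi$ is a probability measure on the $\ell_1$ unit sphere. The space $\cB$ consists of the functions of finite norm.
\end{definition}

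To go substantially below width $n$ we must assume something about the inputs. If they are distinct points on a line along which $f^*$ is strictly convex, each linear piece of a network fits at most two of them.

\begin{definition}[Spread inputs]
Let $0<\gamma\le1$ and $1\le s\le4n$. The inputs are \emph{$(\gamma,s)$-spread} if, for some $x_0$ in the cube,
\[
\|x_i-x_j\|^2\ge\gamma d\quad(0\le i<j\le n),\qquad \sum_{i=1}^n(x_i-x_0)(x_i-x_0)^T\preceq sd\,I .
\]
\end{definition}

For a sufficiently large $C$, put
\begin{equation}\label{eq:m0}
m_0=\big\lceil Cs\gamma^{-2}\ln^2(n/\gamma)\big\rceil,\qquad \mu=C\gamma^{-3}\ln^2n .
\end{equation}

\begin{theorem}\label{thm:two}
Let $f^*\in\cB$ and $m\ge2m_0$. With probability at least $1-\delta$ the following holds. If the inputs are $(\gamma,s)$-spread, then minimum-norm solutions of width $m$ exist, and all of them satisfy
\[
R(\hat\theta_n)\lesssim\Lambda\|f^*\|_\cB^2\Big(\frac1n+\frac{\mu^2}{m}\Big).
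\]
\end{theorem}

\begin{remark}\label{rem:product}
Let $P$ have independent coordinates with average variance $v>0$, and let $x_0$ be its mean. Apply Hoeffding's inequality and the norm bound for matrices with independent bounded entries \cite[Theorem 4.4.5]{Ver}. With probability at least $1-n^2e^{-v^2d/32}-2e^{-d}$, the inputs are spread with $\gamma=v/2$ and $s\lesssim1+n/d$. For fixed $v$, the required width is then $O((1+n/d)\ln^2n)$.
\end{remark}

The proof uses the triangle wave $\psi(t)=\pi/2-\dist(t,2\pi\ZZ)$. It has slopes $\pm1$ and kinks at $\pi\ZZ$, and
\begin{equation}\label{eq:fourier}
\frac1{2\pi}\int_0^{2\pi}\psi(t+b)e^{-\ii b}\,db=\frac2\pi e^{\ii t}.
\end{equation}
Let $k\ge1$ and $\|w\|_1\lesssim k$. On the cube, $\psi(w\cdot\tilde x)$ is an affine function plus one neuron for each kink in its range. It is therefore a network of width $O(k)$ and path norm $O(k^2)$. We call it a \emph{wave}.

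In the next two lemmas the inputs are $(\gamma,s)$-spread, and
\[
k=\lceil3\gamma^{-1}\ln(2n)\rceil,\qquad p(x)=\frac{x-x_0}{2\sqrt d},\qquad p_i=p(x_i).
\]
Then $\gamma/4\le\|p_i\|^2\le1$ and $\sum_ip_ip_i^T\preceq sI$. The coefficients of the affine function $v\cdot p(x)$ have $\ell_1$ norm at most $\|v\|$.

\begin{lemma}\label{lem:corr}
Let $\beta=\sqrt\gamma/16$. For every $r\in\RR^n$ there is a network $g$ of width $O(k)$ and path norm $O(k^2\gamma^{-1/4})$ with $r\cdot g(X)\ge\beta\|r\|$ and $\|g(X)\|^2\le s$.
\end{lemma}

\begin{proof}
Assume $\|r\|=1$. Let $\omega$ be a sum of $k$ independent vectors, each uniform on $\{\pm e_1,\dots,\pm e_d\}$. For $|t|\le2$ we have $-\frac12\le\cos t\le1-t^2/3$. So for $i\ne j$,
\[
\big|\EE e^{\ii\omega\cdot(x_i-x_j)}\big|=\Big|\frac1d\sum_{a=1}^d\cos(x_{ia}-x_{ja})\Big|^k\le(1-\gamma/3)^k\le\frac1{2n}.
\]
The matrix $(\EE e^{\ii\omega\cdot(x_i-x_j)})_{i,j}$ thus has its spectrum in $[\frac12,\frac32]$. Consequently the tensors $T_q=\sum_ir_ie^{\ii\omega\cdot x_i}p_i^{\otimes q}$ satisfy, in the Frobenius norm,
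\begin{equation}\label{eq:tensor}
\EE\|T_1\|^2\ge\gamma/8,\qquad \EE\|T_q\|^2\le3/2\quad(q\ge1).
\end{equation}
Let $t^2=\sqrt\gamma/2$ with $t>0$, and let
\[
Y(\omega)=\max_{\|v\|=t}\Big|\sum_ir_ie^{\ii\omega\cdot x_i}\sin(v\cdot p_i)\Big|.
\]
Take $v$ parallel to the larger of the real and imaginary parts of $T_1$, and expand the sine. This gives
\[
\frac t{\sqrt2}\|T_1\|\le Y+t^3\sum_{q=3,5,\dots}\frac{\|T_q\|}{q!}.
\]
Since $\sqrt{3/2}\,(\sinh1-1)<1/4$, Minkowski's inequality yields $(\EE Y^2)^{1/2}\ge t\sqrt\gamma/4-t^3/4=t\sqrt\gamma/8$. Fix $\omega$ and $v$ attaining at least this value, and set
\[
g_b(x)=\frac{\psi(\omega\cdot x+b+v\cdot p(x))-\psi(\omega\cdot x+b-v\cdot p(x))}{2t}.
\]
By \eqref{eq:fourier},
\[
\Big|\frac1{2\pi}\int_0^{2\pi}r\cdot g_b(X)\,e^{-\ii b}\,db\Big|=\frac2{\pi t}\Big|\sum_ir_ie^{\ii\omega\cdot x_i}\sin(v\cdot p_i)\Big|\ge\beta .
\]
Hence $r\cdot g(X)\ge\beta$ for some $g=\pm g_b$. This $g$ is a difference of two waves divided by $2t$. Finally, $|g(x_i)|\le|v\cdot p_i|/t$, so $\|g(X)\|^2\le s$.
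\end{proof}

The greedy iteration and the difference quotients in the next proof are adapted from \cite{BELM}. We use the first to make the residual so small that the second costs little.

\begin{lemma}\label{lem:fit}
For every $r\in\RR^n$ there is a network $g$ of width at most $m_0$ and path norm at most $\mu\|r\|$ with $g(X)=r$.
\end{lemma}

\begin{proof}
We first give an exact fit with a large norm. Let $J=\lceil80s\gamma^{-1}\ln(4n)\rceil$. Draw independent pairs $(\omega_j,b_j)$, $j\le J$, with $\omega_j$ as above and $b_j$ independent and uniform on $[0,2\pi]$. Let $A_j\in\RR^{n\times d}$ have rows $\psi'(\omega_j\cdot x_i+b_j)p_i^T$. Then $A_jA_j^T\preceq sI$. The Fourier coefficients of $\psi'$ at $\pm1$ have modulus $2/\pi$. So Bessel's inequality in $b_j$ and \eqref{eq:tensor} give
\[
\EE A_jA_j^T\succeq\frac8{\pi^2}\cdot\frac\gamma8\,I\succeq\frac\gamma{10}I .
\]
We use the matrix Chernoff inequality \cite{Tropp}: if $H$ is a sum of independent $n\times n$ matrices between $0$ and $sI$, and $\EE H\succeq aI$, then $H\succeq aI/2$ except with probability $ne^{-a/(8s)}$. Thus $H=\sum_jA_jA_j^T\succeq I$ except with probability $1/4$.

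Put $\eta=1/(nJ)$. All the numbers $\omega_j\cdot x_i+b_j$ are at distance at least $\eta$ from $\pi\ZZ$, except with probability $2/\pi$. Since $1/4+2/\pi<1$, we can fix a draw with both properties.

For a unit vector $r'$, let $v_j=A_j^TH^{-1}r'$. Then $\sum_jA_jv_j=r'$ and $\sum_j\|v_j\|^2\le1$. At the inputs, no kink is crossed in the differences
\[
\frac1\eta\sum_{j=1}^J\big[\psi(\omega_j\cdot x+b_j+\eta\,v_j\cdot p(x))-\psi(\omega_j\cdot x+b_j)\big],
\]
so this network takes the values $r'$. By scaling, every $r'\in\RR^n$ is fitted exactly with width $O(Jk)$ and path norm $O(nJ^2k^2\|r'\|)$.

Now put $r^{(0)}=r$. Given $r^{(l)}$, take $g_l$ from Lemma~\ref{lem:corr} and set
\[
r^{(l+1)}=r^{(l)}-\frac{\beta\|r^{(l)}\|}{s}\,g_l(X).
\]
Then $\|r^{(l+1)}\|^2\le(1-\beta^2/s)\|r^{(l)}\|^2$, so the step sizes sum to at most $2\|r\|/\beta$. After $T=\lceil2s\beta^{-2}\ln(nJ^2)\rceil$ steps, the residual has norm at most $\|r\|/(nJ^2)$. Fit it by the first construction. The total width is $O((T+J)k)\le m_0$, and the total path norm is $O(k^2\gamma^{-3/4}\|r\|)\le\mu\|r\|$.
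\end{proof}

\paragraph*{Proof of Theorem \ref{thm:two}}
As in \cite{EMW}, we approximate the target and then fit the residual. Maurey's sampling argument \cite{Barron} gives a network $f_1$ of width $q=m-m_0\ge m/2$ and path norm at most $2\|f^*\|_\cB$ with
\[
\|f_1(X)-f^*(X)\|\le2\|f^*\|_\cB\sqrt{n/q}.
\]
Adding the network of Lemma~\ref{lem:fit} produces an interpolant of width $m$. Therefore
\begin{equation}\label{eq:normtwo}
\|\hat\theta_n\|_\cP\le4\|f^*\|_\cB\big(1+\mu\sqrt{2n/m}\big).
\end{equation}
Apply \eqref{eq:gen} with $Q$ equal to the right-hand side. \qed

\begin{remark}\label{rem:lambda}
For arbitrary inputs with $\lambda_n\ge\lambda>0$, the conclusion of Lemma~\ref{lem:fit} holds with $m_0=n+1$ and $\mu=\lambda^{-1/2}$. Indeed, $a(w)=\sum_i(G^{-1}r)_i\sigma(w\cdot\tilde x_i)$ represents $r$ and has $\EE a^2=r^TG^{-1}r$. Carath\'eodory's theorem reduces this representation to $n+1$ neurons with path norm at most $\EE|a|$.
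\end{remark}

\section{The residual neural network models}

Let $(\rho_t)_{t\in[0,1]}$ be a measurable family of laws of pairs $(U,W)\in\RR^{D\times m}\times\RR^{m\times D}$, with $M(t)=\EE_{\rho_t}|U||W|$ integrable in $t$. Consider
\begin{align*}
\partial_tz(x,t)&=\EE_{\rho_t}U\sigma(Wz(x,t)), & z(x,0)&=V\tilde x,\\
N'(t)&=3M(t)N(t), & N(0)&=\one .
\end{align*}

\begin{definition}[Flow-induced space \cite{EMW3,EMW}]
For a representation $f(x)=\alpha\cdot z(x,1)$, let
\[
B=|\alpha|\cdot N(1),\qquad S=\|N(1)\|_1-D .
\]
Let $\|f\|_\cD$ be the infimum of $B+S$ over representations with state dimension $D$. The space $\cD$ consists of the functions for which it is finite.
\end{definition}

This is the space $\cD_1$ of \cite{EMW}, and it contains every target allowed there. We start $N$ from $\one$, so that $S\ge0$. The initial value is printed as $|V|\one$ in \cite{EMW}; the two choices give the same functions, and the same norm when $D=d+1$. We need neither the $\cD_2$ assumption nor the Lipschitz continuity of $t\mapsto\rho_t$ imposed in \cite{EMW}.

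\begin{theorem}\label{thm:res}
Let $f^*\in\cD$ and $F=\|f^*\|_\cD$. Let the model be an $(L,D',m')$ residual network with $m'\ge1$. Assume one of the following:
\begin{itemize}
\item[(a)] $L\ge C(1+F^2)\,n\ln(nd)$ and $D'\ge D+Cn\ln(nd)$;
\item[(b)] $L\ge C(1+F)\,dD\,n^4\ln n$ and $D'\ge D+3$.
\end{itemize}
Then for all inputs in the cube, minimum-norm solutions exist and satisfy $\|\hat\theta_n\|_\cC\le8F$. For every $P$, with probability at least $1-\delta$, all of them satisfy
\[
R(\hat\theta_n)\lesssim\frac{\Lambda F^2}{n}.
\]
\end{theorem}

Case (b) includes the state dimension $D+d+2$ used in \cite{EMW}. For favorable inputs, narrow networks need much less depth.

\begin{theorem}\label{thm:res2}
Let $f^*$ and $F$ be as above, and let $m_0,\mu$ be given by \eqref{eq:m0}. Assume $D'\ge D+1$, $m'\ge1$ and $L\ge2m_0+256F^2$. With probability at least $1-\delta$ the following holds. If the inputs are $(\gamma,s)$-spread, then minimum-norm solutions exist and satisfy
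\[
R(\hat\theta_n)\lesssim\Lambda F^2\Big(\frac1n+\frac{\mu^2F^2}{L}\Big).
\]
The same is true with spreadness replaced by $\lambda_n\ge\lambda$, if we take $m_0=n+1$ and $\mu=\lambda^{-1/2}$.
\end{theorem}

The difficulty in Theorem~\ref{thm:res} is that inputs may be arbitrarily close. An arbitrarily small error in the state can then move a kink across a cluster of inputs and change the difference quotients there by a constant. We therefore make \emph{every} neuron exact on the sample, by correcting its input with a small combination of neurons computed earlier.

If $F=0$, then $f^*=0$ and there is nothing to prove. Otherwise fix a representation with $B+S\le2F$. If $S=0$, then $f^*=\alpha\cdot V\tilde x$ is itself a network of norm at most $B$, so we assume $S>0$. Define
\[
\cA=\{(t,w):t\in[0,1],\ |w|\cdot N(t)=1\},\qquad g_{t,w}(x)=\sigma(w\cdot z(x,t)).
\]
We call the functions $g_{t,w}$ with $(t,w)\in\cA$ \emph{atoms}. Since $N$ is continuous and $N\ge\one$, the set $\cA$ is compact. Gronwall's inequality gives
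\[
|z(x,t)|\le N(t),\qquad |z(x,t)-z(x',t)|\le\|x-x'\|_\infty N(t).
\]
So atoms are bounded by $1$ and are $1$-Lipschitz for $\|\cdot\|_\infty$. Also $\sup|f^*|\le B$.

For each column $u$ of $U$ and the matching row $w$ of $W$, both nonzero, place mass $\|u\|_1\,(|w|\cdot N(t))$ at
\[
\Big(t,\ \frac{u}{\|u\|_1},\ \frac{w}{|w|\cdot N(t)}\Big).
\]
Integrating over $(U,W)\sim\rho_t$ and over $t$ defines a measure $\nu$ on triples with $\|u\|_1=1$ and $(t,w)\in\cA$. By homogeneity of $\sigma$,
\begin{equation}\label{eq:nu}
z(\cdot,t)=V\tilde x+\int_{t'<t}u\,g_{t',w}\,d\nu,\qquad N(t)=\one+3\int_{t'<t}|u|\,d\nu .
\end{equation}
The total mass of $\nu$ is $S/3$, and its time marginal has a density. For each $K\ge1$ we can therefore choose $0=T_0<\dots<T_K=1$ so that each \emph{slice} $[T_{l-1},T_l)$ has mass $h=S/(3K)$.

Our networks have one neuron per layer, and we track their norm through a vector $c$ of \emph{costs} of the state coordinates. Initially $c=|V|\one$. A neuron with input weights $w$ has cost $q=|w|\cdot c$. Adding $u$ times its output to the state increases $c$ by $3q|u|$. At the end, $\|\theta\|_\cC=|\alpha|\cdot c$. We call the first $D$ coordinates the \emph{main state} and the others \emph{registers}. Registers start with value and cost zero.

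The first lemma provides a basis whose quality does not depend on the distances between the inputs.

\begin{lemma}\label{lem:base}
Let the inputs be distinct, and put $\kappa=1+2dn^2(1+2\ln n)$. There are $b\in\RR^d$ with $\|b\|_1\le1$ and $p_1,\dots,p_{n-1}\in[-1,1]$ such that the functions
\[
\phi_0=1,\qquad \phi_i(x)=\sigma(b\cdot x-p_i)\quad(1\le i<n)
\]
give a basis $\{\phi_i(X)\}$ of $\RR^n$ with the following property. If $g$ is bounded by $1$ and $1$-Lipschitz for $\|\cdot\|_\infty$, then the coefficients of $g(X)$ have $\ell_1$ norm at most $\kappa$.
\end{lemma}

\begin{proof}
Draw $b$ uniformly from $[-1/d,1/d]^d$, and let
\[
Y_{ij}=\frac{\|x_i-x_j\|_\infty}{d\,|b\cdot(x_i-x_j)|}.
\]
Condition on all coordinates of $b$ except one at which $|x_i-x_j|$ is largest. This shows $\PP(Y_{ij}>y)\le1/y$, and hence $\EE\min(Y_{ij},n^2)\le1+2\ln n$. There are fewer than $n^2/2$ pairs. So each of the events
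\[
\max_{i<j}Y_{ij}\le n^2,\qquad \sum_{i<j}\min(Y_{ij},n^2)\le n^2(1+2\ln n)
\]
has probability greater than $1/2$. Fix $b$ in both, and order the inputs so that $p_i=b\cdot x_i$ increases strictly.

Piecewise linear interpolation in the variable $b\cdot x$ shows that the $\phi_i(X)$ form a basis. For $g$ as stated, the slope on $[p_i,p_{i+1}]$ has absolute value at most $dY_{i,i+1}$. The coefficients are $g(x_1)$, the first slope, and the differences of consecutive slopes. Their absolute values sum to at most $\kappa$.
\end{proof}

Next we choose the neurons that will be stored. The determinant argument is the elliptical potential argument of linear bandits \cite{APS}, which also underlies online row sampling \cite{CMP}. Lemma~\ref{lem:base} makes the resulting count independent of the inputs.

\begin{lemma}\label{lem:pivot}
Let the inputs be distinct. There are $O(n\ln(nd))$ atoms $\chi_a$, called \emph{pivots}, with times $\tau_1\le\tau_2\le\cdots$, such that the matrices
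\[
\Sigma(t)=\sum_{i=0}^{n-1}\phi_i(X)\phi_i(X)^T+\sum_{a:\,\tau_a<t}\chi_a(X)\chi_a(X)^T
\]
satisfy $g_{t',w}(X)^T\Sigma(t)^{-1}g_{t',w}(X)\le1$ for all $(t',w)\in\cA$ with $t'<t$.
\end{lemma}

\begin{proof}
Let $\Sigma_0=\sum_i\phi_i(X)\phi_i(X)^T$. Given $\Sigma_a$, consider the compact set
\[
\cA_a=\{(t,w)\in\cA:\ g_{t,w}(X)^T\Sigma_a^{-1}g_{t,w}(X)\ge1\}.
\]
If it is empty, stop. Otherwise let $\chi_{a+1}$ be an atom from it with the least time $\tau_{a+1}$, and put $\Sigma_{a+1}=\Sigma_a+\chi_{a+1}(X)\chi_{a+1}(X)^T$. The sets $\cA_a$ decrease, so the times do not decrease.

By the matrix determinant lemma, each step at least doubles $\det\Sigma_a$. By Lemma~\ref{lem:base}, every atom $g$ has $g(X)^T\Sigma_0^{-1}g(X)\le\kappa^2$. The arithmetic--geometric mean inequality gives
\[
2^a\le\det(\Sigma_0^{-1}\Sigma_a)\le\big(1+a\kappa^2/n\big)^n .
\]
Hence $a/n\lesssim\ln\kappa\lesssim\ln(nd)$, and the process stops. Finally, suppose that exactly $a$ pivots have time less than $t$. Then $\Sigma(t)=\Sigma_a$, and $\cA_a$ has no element with time less than $t$.
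\end{proof}

The third lemma is a version of Maurey's argument in a norm that changes with time.

\begin{lemma}\label{lem:sample}
Let $\|\cdot\|_{(t)}$, $t\in[0,1]$, be inner product norms on $\RR^n$ that are nonincreasing in $t$. Assume $\|g_{t',w}(X)\|_{(t)}\le1$ for all $(t',w)\in\cA$ with $t'<t$. Let $K\ge32S^2$. Then there are atoms $g_j=g_{t_j,w_j}$ with $t_j\in[T_{j-1},T_j)$, and vectors $u_j$, $j=1,\dots,K$, such that for all $t\in[0,1]$
\begin{gather}
z(\cdot,t)=V\tilde x+h\sum_{j:\,T_j\le t}u_jg_j+e(\cdot,t),\qquad \max_{k\le D}\|e_k(X,t)\|_{(t)}\le\frac S{\sqrt K},\label{eq:err}\\
\one+6h\sum_{j:\,T_j\le t}|u_j|\le2N(t)-\tfrac12\one .\label{eq:cost}
\end{gather}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:err} defines $e$. Put
\[
\zeta_l=h\sum_{j\le l}|u_j|-\int_{t<T_l}|u|\,d\nu,\qquad Z_l=\|\zeta_l\|^2+\sum_{k=1}^D\|e_k(X,T_l)\|_{(T_l)}^2 .
\]
Then $Z_0=0$. Given the first $l-1$ triples, draw $(t_l,u_l,w_l)$ from $\nu/h$ restricted to the $l$th slice. By \eqref{eq:nu}, the increments of $\zeta$ and $e$ have mean zero. Since $\|u_l\|\le\|u_l\|_1=1$, each has second moment at most $h^2$ in the norms appearing in $Z_l$. As the norms are nonincreasing, $\EE Z_l\le Z_{l-1}+2h^2$. We can thus choose the triples successively so that $Z_l\le2Kh^2$ for all $l$.

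Given $t$, let $T_l$ be the last endpoint not exceeding $t$. The interval $[T_l,t)$ has mass at most $h$, so
\[
\|e_k(X,t)\|_{(t)}\le\sqrt{2K}\,h+h\le S/\sqrt K .
\]
Moreover $6h\sum_{j\le l}|u_j|\le2(N(t)-\one)+6\zeta_l$, and $6\|\zeta_l\|\le2\sqrt2\,S/\sqrt K\le\frac12$. This proves \eqref{eq:cost}.
\end{proof}

We can now prove the Carath\'eodory theorem announced in the introduction.

\begin{lemma}\label{lem:wide}
For any $n$ inputs there is an $(L,D+H,1)$ residual network that agrees with $f^*$ on them and has
\[
\|\theta\|_\cC\le2B,\qquad H\lesssim n\ln(nd),\qquad L\le H+\lceil144S^2H\rceil .
\]
\end{lemma}

\begin{proof}
Replacing repeated inputs by new points of the cube, we may assume that the inputs are distinct. Let $H$ be $n$ plus the number of pivots. Apply Lemma~\ref{lem:sample} with $K=\lceil144S^2H\rceil$ and $\|y\|_{(t)}^2=y^T\Sigma(t)^{-1}y$. Lemma~\ref{lem:pivot} verifies its hypothesis.

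Write $\Sigma(t)=\Phi\Phi^T$, where the columns of $\Phi$ are the $\phi_i(X)$ and the $\chi_a(X)$ with $\tau_a<t$. Every $y$ equals $\Phi\beta$ for $\beta=\Phi^T\Sigma(t)^{-1}y$, and $\|\beta\|=\|y\|_{(t)}$. So by \eqref{eq:err}, for every $w\in\RR^D$, the function $w\cdot e(\cdot,t)$ agrees on the inputs with a combination of the $\phi_i$ and of the pivots with time less than $t$. Its coefficients satisfy
\begin{equation}\label{eq:beta}
\|\beta(t,w)\|_1\le\sqrt H\,\|w\|_1\frac S{\sqrt K}\le\frac{\|w\|_1}{12}.
\end{equation}

Give each $\phi_i$ and each pivot its own register. The first $n$ layers compute the $\phi_i$ from $\tilde x$ and store them. Each of these neurons has cost at most $2$. Then, for $j=1,\dots,K$, do the following.
\begin{enumerate}
\item Compute and store the pivots with times in $[T_{j-1},T_j)$, in order.
\item Compute $g_j$ and add $hu_jg_j$ to the main state.
\end{enumerate}
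To compute an atom $g_{t,w}$ we use one neuron, with weights $w$ on the main state and $\beta(t,w)$ on the registers.

We claim that each such neuron agrees with its atom on the inputs and has cost at most $2$. Suppose that this holds for the earlier neurons. When $g_{t,w}$ is computed, all pivots with time less than $t$ have been stored. On the inputs, the main state equals $V\tilde x+h\sum_{T_j\le t}u_jg_j$. By \eqref{eq:err}, the neuron therefore receives exactly $w\cdot z(x_i,t)$ at $x_i$. Each register has cost at most $6$, and the cost of the main state is at most the left side of \eqref{eq:cost}. By \eqref{eq:beta}, the new neuron has cost at most
\[
|w|\cdot\big(2N(t)-\tfrac12\one\big)+6\cdot\frac{\|w\|_1}{12}=2\,|w|\cdot N(t)=2 .
\]
This proves the claim.

For the output, use the weights $\alpha$ on the main state and $\beta(1,\alpha)$ on the registers. The same computation with $(t,w)=(1,\alpha)$ shows that the output is $f^*(x_i)$ at $x_i$, and that the norm is at most $2|\alpha|\cdot N(1)=2B$.
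\end{proof}

With few registers we cannot store pivots. Instead we rebuild each correction from the $\phi_i$.

\begin{lemma}\label{lem:narrow}
For any $n$ inputs there is an $(L,D+3,1)$ residual network that agrees with $f^*$ on them and has $\|\theta\|_\cC\le2B$ and $L\lesssim(1+S)\,dD\,n^4\ln n$.
\end{lemma}

\begin{proof}
Again assume that the inputs are distinct. Take $K=\lceil100\kappa S\rceil$ slices, so that $h\le1/(300\kappa)$. In each slice, apply Carath\'eodory's theorem to
\[
\big(u\,g_{t,w}(x_1),\dots,u\,g_{t,w}(x_n),|u|\big)\in\RR^{(n+1)D}.
\]
This replaces $\nu$ on the slice by at most $(n+1)D+1$ point masses with the same total mass and the same integral of this vector. List the resulting triples $(t_j,u_j,w_j)$ slice by slice, with masses $h_j$, and write $g_j=g_{t_j,w_j}$.

On the inputs, completed slices cancel in the difference
\[
e^{(j)}=z(\cdot,t_j)-V\tilde x-\sum_{l<j}h_lu_lg_l .
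\]
What remains of each coordinate is a mixture of atoms with total absolute weight at most $2h$. By Lemma~\ref{lem:base}, $w_j\cdot e^{(j)}=\sum_i\beta^{(j)}_i\phi_i$ on the inputs, with $\|\beta^{(j)}\|_1\le2h\kappa\|w_j\|_1$. Similarly,
\begin{equation}\label{eq:cost2}
\one+6\sum_{l<j}h_l|u_l|\le2N(t_j)-(1-6h)\one .
\end{equation}

The first two layers store $1+b\cdot x\ge0$ and $1$ in two registers, with costs at most $6$ and $3$. From these, each $\phi_i$ can be computed by a neuron of cost at most $12$. Put $a_j=2^j/\|w_j\|_1$, and $a_0\beta^{(0)}=0$. At stage $j$, use $n$ layers to add
\[
\sum_i\big(a_j\beta_i^{(j)}-a_{j-1}\beta_i^{(j-1)}\big)\phi_i
\]
to the third register. It then holds $a_j\,w_j\cdot e^{(j)}$ on the inputs, and its accumulated cost is at most
\[
72\sum_{l\le j}a_l\|\beta^{(l)}\|_1\le288\,h\kappa\,2^j .
\]
Next use a neuron with weights $w_j$ on the main state and $1/a_j$ on this register. Add $h_ju_j$ times its output to the main state.

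By induction, this neuron equals $g_j$ on the inputs. If its predecessors have cost at most $2$, then by \eqref{eq:cost2} its own cost is at most
\[
2-(1-6h-288h\kappa)\|w_j\|_1\le2 .
\]
At the end, the main state equals $z(x_i,1)$ at $x_i$ and has cost at most $2N(1)$. Read it with $\alpha$. The number of layers is $O(Kn^2D)$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:res}}
Recall that $B,S\le2F$. By Lemma~\ref{lem:wide} in case (a), and by Lemma~\ref{lem:narrow} in case (b), the model contains an interpolant of norm at most $4F$. Hence $\|\hat\theta_n\|_\cC\le8F$. Apply \eqref{eq:gen} with $Q=8F$. \qed

\paragraph*{Proof of Theorem \ref{thm:res2}}
Apply Lemma~\ref{lem:sample} with $\|y\|_{(t)}=\|y\|/\sqrt n$ and $K=L-m_0\ge\max(L/2,32S^2)$. Let $f_1$ be the network with layers $z\mapsto z+hu_j\sigma(w_j\cdot z)$ and output weights $\alpha$, without corrections. By \eqref{eq:cost} and induction, its neurons have cost at most $2$ and its norm is at most $2B$.

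Let $\varepsilon=S/\sqrt K$, and let $\varepsilon_j$ be the root mean square difference, on the inputs, between the $j$th neuron and $g_j$. By \eqref{eq:err},
\[
\varepsilon_j\le|w_j|\cdot\Big(\varepsilon\one+h\sum_{l<j}|u_l|\,\varepsilon_l\Big).
\]
So \eqref{eq:cost} gives $\varepsilon_j\le2\varepsilon$ by induction. The same estimate at the output gives $\|r\|\le2B\varepsilon\sqrt n$ for $r=f^*(X)-f_1(X)$.

Fit $r$ by the two-layer network of Lemma~\ref{lem:fit} or Remark~\ref{rem:lambda}. Accumulate its neurons in one register, using $m_0$ layers placed before those of $f_1$, and add this register to the output. The resulting interpolant has norm at most
\[
2B+3\mu\|r\|\lesssim F\big(1+\mu F\sqrt{n/L}\big).
\]
Apply \eqref{eq:gen}. \qed

\section{Lower bounds}

All targets in this section satisfy $\|f^*\|_\cB\le1$. They also satisfy $\|f^*\|_\cD\le7$ with $D=d+2$, as one sees by accumulating the Barron integral in the last coordinate.

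\begin{theorem}\label{thm:lower}
In (ii)--(iv), let $P$ be uniform on the cube.
\begin{itemize}
\item[(i)] Let $q\ge1$ and $d=2q+2$. There are $P$ and $f^*$ such that every network of either type with at most $q$ neurons has $R\gtrsim1/(q\ln^2(2q))$.
\item[(ii)] If a model of either type has fewer than $n$ parameters, there is an $f^*$ for which \eqref{eq:min} is almost surely infeasible.
\item[(iii)] Let $Q\ge1$ and $d\ge C\ln(2mQ)$. There is an $f^*$ such that every two-layer network of width $m$ and path norm at most $Q$ has $R\gtrsim1/(m\ln^4(2mQ))$.
\item[(iv)] Let $d\ge C\ln n$. For every estimator there is an $f^*$ with $\EE R\gtrsim1/(n\ln^4n)$.
\end{itemize}
\end{theorem}

By (i) and (iv), the number of neurons in Theorem~\ref{thm:res}(a), with $m'=1$, and its rate are optimal up to logarithms. By (ii), so is the size $\tilde O(n/d)$ in Theorems~\ref{thm:two} and~\ref{thm:res2}, the latter for $D'=O(d)$ and $m'=O(1)$. By (iii), \eqref{eq:normtwo} and Remark~\ref{rem:product}, the term of order $1/m$ in Theorem~\ref{thm:two} is necessary. Parts (i), (ii) and (iv) use standard dimension arguments. Part (iii) uses the idea of Eldan and Shamir \cite{ES} that a ridge function sees only frequencies near a line.

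\begin{proof}
(i) Let $P$ be $\mathcal N(0,vI)$ conditioned on the cube, where $v=1/(2\ln(200d))$. The cube has Gaussian probability at least $0.99$. Let $f^*(x)=\|x\|^2/(6d)$. The identity $t^2=2\int_0^1(\sigma(t-b)+\sigma(-t-b))\,db$ on $[-1,1]$ shows that $\|f^*\|_\cB\le1$.

A network $f$ with $q$ neurons depends on $x$ only through $q+1$ linear forms, one for each neuron and one for the output. So it is a function of $\Pi x$ for an orthogonal projection $\Pi$ of rank $q+1$. Under the Gaussian law, $\|x-\Pi x\|^2/v$ is independent of $\Pi x$. It is chi-squared with $d/2\ge2$ degrees of freedom, so its density is $O(d^{-1/2})$. Hence $|f-f^*|\gtrsim v/\sqrt d$ with Gaussian probability at least $1/2$, and with $P$-probability at least $0.49$.

(ii) The map $\theta\mapsto f(X;\theta)$ is locally Lipschitz, so its range is a null set in $\RR^n$. Let $f^*=\sum_{j\ge1}2^{-j}\xi_j\sigma(w_j\cdot\tilde x)$, with $(w_j)$ dense in the $\ell_1$ unit sphere and $\xi_j$ independent and uniform on $[-1,1]$. For distinct inputs, $n$ of these neurons span $\RR^n$, by Lemma~\ref{lem:base} and continuity. So $f^*(X)$ has a density. Fubini's theorem gives the claim.

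For (iii) and (iv), let $d\ge64k$ and $J\le2^k$. There are $k$-element sets $A_1,\dots,A_J$ of coordinates with $|A_i\setminus A_j|>k/2$ for $i\ne j$. Indeed, choose one random element from each of $k$ disjoint blocks of size $64$. Two such sets share at least $k/2$ elements with probability at most $2^k64^{-k/2}=4^{-k}$, and a union bound applies. The functions
\[
h_j(x)=\cos\Big(\pi\sum_{a\in A_j}x_a\Big)
\]
are orthogonal in $L^2(P)$, with $\EE h_j^2=\frac12$. Taylor's formula with integral remainder on $[-\pi k,\pi k]$ gives $\|h_j\|_\cB\le C_1k^2$ for a universal $C_1$.

(iii) Take $J=2m$ and $f^*=(C_1k^2J)^{-1}\sum_jh_j$. Fix $b\in\RR^d$, and put $E_t=\{a:|tb_a|>\pi/2\}$ for $t\in\RR$. With $\sinc t=\sin t/t$,
\[
\big|\EE e^{\ii(tb-\pi\one_{A_j})\cdot x}\big|=\prod_{a=1}^d\big|\sinc(tb_a-\pi1_{a\in A_j})\big|\le(2/\pi)^{|A_j\triangle E_t|}.
\]
The sets $E_t$ are nested. If $E_t\subset E_{t'}$, then $A_i\setminus A_j\subset(A_i\setminus E_t)\cup(E_{t'}\setminus A_j)$. So at most one index $j$ has $|A_j\triangle E_t|<k/4$ for some $t$.

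On $[-1,1]$, $\sigma$ equals an absolutely convergent Fourier series, that of a continuous piecewise linear periodic extension. Hence $|\EE\,\sigma(w\cdot\tilde x)h_j|\lesssim\|w\|_1(2/\pi)^{k/4}$ for all but at most one $j$. A network $f$ as in (iii) thus has $|\EE fh_j|\lesssim Q(2/\pi)^{k/4}$ for at least $m$ indices. Take $k$ to be a sufficiently large multiple of $\ln(2mQ)$, rounded up. The last bound is then at most half of $\EE f^*h_j=1/(2C_1k^2J)$. Bessel's inequality gives $R\gtrsim m/(k^2J)^2$, as required.

(iv) Take $J=2n$ and $k=\lceil\log_2J\rceil$. Let $f^*=\sum_j\xi_jh_j$, with $\xi$ uniform on the Euclidean sphere of radius $\varrho=1/(C_1k^2\sqrt J)$. Given the inputs, let $\xi'$ be the projection of $\xi$ on the kernel of the matrix $(h_j(x_i))_{i,j}$. This kernel has dimension at least $n$. Replacing $\xi'$ by $-\xi'$ preserves both the labels and the law of $\xi$. So every estimator has average error at least $\frac14\EE\|\xi'\|^2\ge\varrho^2/8$.
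\end{proof}

\section{Concluding Remarks}

The generalization of minimum-norm neural networks does not depend on the conditioning of a kernel matrix. For residual networks, nearly $n$ neurons suffice for every input distribution. For well-spread inputs, the guarantees for both models begin within logarithmic factors of the size at which interpolation becomes possible.

Two limitations remain. Theorem~\ref{thm:res}(a) uses a state dimension that grows with $n$, and we do not know whether the depth $n^4$ in Theorem~\ref{thm:res}(b) can be made nearly linear. Also, like the results of \cite{EMW}, ours concern clean labels and do not provide an efficient algorithm for \eqref{eq:min}.

\end{document}
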